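# A Short Proof of the Exact Linear Program for Persuading a CVaR Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen (2026a) proved that finite-state Bayesian persuasion is solved by a polynomial-size linear program when the receiver ranks actions by Conditional Value-at-Risk (CVaR). That proof covers the belief simplex by polytopes and establishes a revelation principle for active facets. We give a proof that uses neither. A CVaR receiver is an expected-utility maximizer who picks a threshold along with her action, and the program records the joint law of the state and her choice. The argument consists of one derivative and two chains of inequalities. It also shows that the announced threshold need not be optimal, so every constraint comparing two thresholds of the same action can be deleted. Rounding the threshold gives approximate and strict incentive guarantees with a number of incentive constraints that depends on neither the number of states nor the risk level.

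## 1. Introduction

In Bayesian persuasion, a sender designs what a receiver will learn before she acts (Kamenica and Gentzkow, 2011). If the receiver maximizes expected utility, the design problem is a linear program (LP). Its variables are the joint probabilities of states and choices. Its obedience constraints say that she cannot gain by systematically replacing one choice with another.

A receiver who uses CVaR judges an action by the average of its worst outcomes. This criterion is nonlinear in her belief, and recommending actions alone can cost the sender value. Chen (2026a, Theorem 2) showed that an exact polynomial-size LP exists nonetheless. The proof writes CVaR as a maximum of affine facets, attaches a polytope of beliefs to each action and facet, proves a revelation principle for these labels, and aggregates signals inside each polytope.

We show that the ordinary obedience argument is enough. CVaR is defined by maximizing an expectation over a threshold $b$. A receiver who maximizes CVaR over actions $a$ is therefore maximizing an expectation over pairs $(a,b)$. Her best threshold is a quantile of her payoff, so finitely many pairs suffice. Action recommendations fail only because they record half of her choice.

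This yields Chen's theorem in full, with a smaller program. Every threshold gives a lower bound on the CVaR of the recommended action. If that lower bound is at least the value of each rival action, the recommendation is a best response, whether or not the threshold is optimal. The constraints that force a facet to be active are thus unnecessary.

We then apply the same argument to a one-dimensional grid of thresholds. For CVaR, this replaces the grid of posteriors and the sampling estimate behind Chen's finite-precision results.

### 1.1. Related Work

The closest work is Chen (2026a), with its longer version (Chen, 2026b). The theorem, the LP variables and the coefficient vectors below are Chen's. Our contributions are the shorter derivation, the deletion of the within-action constraints, and the bound in Section 4. Anunrojwong et al. (2024) give a convex program for general nonlinear receivers, and an LP for binary persuasion under a convexity assumption.

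The ingredients are classical. Rockafellar and Uryasev (2000, 2002) established the threshold formula, identified its optimizers as quantiles, and proposed optimizing the decision and the threshold jointly. The obedience argument is that of Myerson (1982) and Kamenica and Gentzkow (2011); see Dughmi and Xu (2021) for the resulting LP. Reading a convex preference as expected utility with a hidden action is an established idea in decision theory (Machina, 1984; Ergin and Sarver, 2015). The pairing of CVaR with its quantile also underlies their joint elicitability (Fissler and Ziegel, 2016). Carrying the threshold as an extra variable, and rounding it, are familiar in risk-sensitive control (Bäuerle and Ott, 2011; Muni et al., 2026).

Our proofs invoke only one outside result: a rational LP that has an optimal solution can be solved exactly in time polynomial in its bit length (Khachiyan, 1979).

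## 2. Model

We use the model of Chen (2026a). The state space $\Omega$ has $m$ elements, the action set $\mathcal A$ has $A$ elements, and the prior $\mu_0\in\Delta(\Omega)$ has full support. The payoffs are $u(\omega,a)$ for the receiver and $v(\omega,a)$ for the sender. The risk level is $r\in(0,1)$. For statements about running time, all data are rational and explicitly listed. We write $\langle x,y\rangle=\sum_\omega x(\omega)y(\omega)$.

For an action $a$ and a threshold $b\in\mathbb R$, put

$$
w_{a,b}(\omega)=b-\frac1r\bigl(b-u(\omega,a)\bigr)^+ . \tag{1}
$$

By definition, the CVaR of action $a$ at belief $\mu$ is

$$
\rho(\mu,a)=\sup_{b\in\mathbb R}\,\langle\mu,w_{a,b}\rangle . \tag{2}
$$

A *scheme* draws a signal $s$ from a distribution that depends on the state, and attaches to it a recommended action $a_s$. The posterior is $\mu_s(\omega)=\Pr(\omega\mid s)$. The signal space may be any measurable space. When it is finite, all expectations below are finite sums.

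The *value* of a scheme is $\mathbb E[v(\omega,a_s)]$. The scheme is *incentive compatible* (IC) if $a_s$ almost surely maximizes $\rho(\mu_s,\cdot)$. The sender seeks an IC scheme of greatest value, and an indifferent receiver chooses as the sender prefers.

## 3. Exact Optimization by Obedience

Let $B_a=\{u(\omega,a):\omega\in\Omega\}$ be the set of payoffs of action $a$, and define

$$
T=\{(a,b):a\in\mathcal A,\ b\in B_a\},\qquad L=|T|=\sum_a|B_a|\le Am . \tag{3}
$$

Chen's facets are indexed by the same payoff values, so $L$ has the same meaning as in Chen's theorem. We regard $T$ as the receiver's choice set and $w_t(\omega)$ as her payoff from $t\in T$.

**Example 1 (One action, two choices).** Let $r=1/2$ and $\mu_0=(4,3,5)/12$. A safe action always pays the receiver $0$, and a risky action $a$ pays $(-1,1,3)$. The sender wants her to take $a$. Here

$$
w_{a,-1}=(-1,-1,-1),\qquad w_{a,1}=(-3,1,1),\qquad w_{a,3}=(-5,-1,3).
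$$

At the prior, $\rho(\mu_0,a)=-1/3$, so she refuses. Now split the prior into two signals with joint masses $(1,3,0)/12$ and $(3,0,5)/12$. The first has inner product $0$ with $w_{a,1}$, and the second has inner product $0$ with $w_{a,3}$. She therefore accepts after both. Her choices at the two signals are $(a,1)$ and $(a,3)$, so the classical argument never suggested that they could be pooled.

**Theorem 1 (Exact LP).** *An optimal IC scheme exists, and one is obtained from any optimal solution of the LP (4)–(6) below. This LP has $mL$ nonnegative variables and*

$$
m+L^2-\sum_a|B_a|^2\ \le\ m+L^2
$$

*further constraints. It thus has $O(Am^2)$ variables and $O(A^2m^2)$ incentive constraints, and an optimal scheme can be computed in time polynomial in the input size.*

There is one vector of variables $q_t\in\mathbb R_{\ge0}^{\Omega}$ for each $t\in T$. The entry $q_t(\omega)$ is the probability that the choice is $t$ and the state is $\omega$. The LP maximizes

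$$
\sum_{(a,b)\in T}\langle q_{a,b},v(\cdot,a)\rangle \tag{4}
$$

subject to

$$
\sum_{t\in T}q_t=\mu_0, \tag{5}
$$

$$
\langle q_{a,b},\,w_{a,b}-w_{a',b'}\rangle\ge0
\qquad\text{for all }(a,b),(a',b')\in T\text{ with }a'\ne a. \tag{6}
$$

Appendix A contains the complete proof. It differentiates in $b$ to locate the best threshold, and then passes from schemes to feasible points and back, with one chain of inequalities for each direction.

Chen's proof is also elementary, and the two proofs share two facts: some payoff value is an optimal threshold, and linear inequalities survive averaging. We remove the structure built on top of these facts. An explicit quantile replaces both the case analysis over thresholds and the selection of a facet at each signal. The polytopes and the separate revelation principle are not needed, and the LP no longer has to certify that a threshold is optimal. For one safe action and one risky action with $m$ distinct payoffs, the last change reduces the number of nontrivial incentive constraints from $m(m+1)$ to $2m$.

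The proof also establishes Chen's original LP, which imposes (6) for $a'=a$ as well. Its feasible set lies inside ours, and the point constructed from an IC scheme satisfies the extra constraints because (9) holds for every $a'$. The two programs therefore have the same value, and the optimal solutions of both give optimal schemes.

## 4. Threshold Discretization

Say that a scheme *has margin* $\gamma\in\mathbb R$ if, almost surely,

$$
\rho(\mu_s,a_s)\ge\rho(\mu_s,a')+\gamma\qquad\text{for all }a'\ne a_s .
$$

Margin $0$ is IC, margin $-\epsilon$ means regret at most $\epsilon$, and a positive margin makes tie-breaking irrelevant.

Let $M=\max_{\omega,a}|u(\omega,a)|$. Given $\epsilon>0$, set

$$
K=\lfloor 4M/\epsilon\rfloor+1,\qquad G=\{-M+j\epsilon/2:\ j=0,\dots,K-1\}.
$$

The *grid LP* is (4)–(5) with $T$ replaced by $\mathcal A\times G$, together with

$$
\langle q_{a,b},\,w_{a,b}-w_{a',b'}\rangle\ \ge\ \Bigl(\gamma-\frac\epsilon2\Bigr)\sum_\omega q_{a,b}(\omega)
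\qquad(a'\ne a;\ b,b'\in G). \tag{7}
$$

**Theorem 2 (Threshold discretization).** *Suppose that some scheme has margin $\gamma$ and value $V$. Then the grid LP has an optimal solution, and each optimal solution gives a scheme with margin $\gamma-\epsilon$ and value at least $V$. The LP has $mAK$ nonnegative variables and $m+A(A-1)K^2$ further constraints.*

Appendix B gives the proof. With $\gamma=0$, the scheme has regret at most $\epsilon$ and value at least the IC optimum. With $\gamma>0$ and $\epsilon=\gamma/2$, it is strictly IC and at least as valuable as every scheme of margin $\gamma$.

These are the incentive and value guarantees of Chen (2026a, Theorems 3 and 8). There the size bound is polynomial in $Am^k$, where $k=O\bigl(M^2\log(mA)/(r^2\epsilon^2)\bigr)$. Here the number of signals and the number of incentive constraints do not depend on $m$ or $r$. Our argument relies on the scalar threshold, so it does not cover the more general risk functionals that Chen (2026b) treats by discretizing posteriors.

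## 5. Conclusion

Once the threshold is counted as part of her choice, a CVaR receiver maximizes expected utility, and the exact LP follows from ordinary obedience. The sender has to make her obey the recommended action but need not make her obey the threshold. This removes the within-action constraints and allows the threshold to be rounded.

## References

Jerry Anunrojwong, Krishnamurthy Iyer, and David Lingenbrink. Persuading risk-conscious agents: A geometric approach. *Operations Research*, 72(1):151–166, 2024.

Nicole Bäuerle and Jonathan Ott. Markov decision processes with Average-Value-at-Risk criteria. *Mathematical Methods of Operations Research*, 74(3):361–379, 2011.

Yujing Chen. Bayesian persuasion with a risk-conscious receiver. In *NExT-Game 2026: New Frontiers in Game-Theoretic Learning*, ICML Workshop, 2026a.

Yujing Chen. Bayesian persuasion with a risk-conscious receiver. Longer version, arXiv:2605.12094, 2026b.

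Shaddin Dughmi and Haifeng Xu. Algorithmic Bayesian persuasion. *SIAM Journal on Computing*, 50(3), 2021.

Haluk Ergin and Todd Sarver. Hidden actions and preferences for timing of resolution of uncertainty. *Theoretical Economics*, 10:489–541, 2015.

Tobias Fissler and Johanna F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44(4):1680–1707, 2016.

Emir Kamenica and Matthew Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

Leonid G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

Mark J. Machina. Temporal risk and the nature of induced preferences. *Journal of Economic Theory*, 33(2):199–231, 1984.

Aneri Muni, Vincent Taboga, Esther Derman, Pierre-Luc Bacon, and Erick Delage. Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. arXiv:2602.03778, 2026.

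Roger B. Myerson. Optimal coordination mechanisms in generalized principal–agent problems. *Journal of Mathematical Economics*, 10(1):67–81, 1982.

R. Tyrrell Rockafellar and Stanislav Uryasev. Optimization of conditional value-at-risk. *The Journal of Risk*, 2(3):21–41, 2000.

R. Tyrrell Rockafellar and Stanislav Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26(7):1443–1471, 2002.

## Appendix A. Exact LP

**Proof of Theorem 1.** *The best threshold is a quantile.* Fix $\mu$ and $a$, and let $F(b)=\mu\{\omega:u(\omega,a)\le b\}$. Let $\beta(\mu,a)$ be the least $b$ with $F(b)\ge r$. This is a jump point of $F$, so it lies in $B_a$. The continuous piecewise linear function $b\mapsto\langle\mu,w_{a,b}\rangle$ has right derivative $1-F(b)/r$, which is positive before $\beta(\mu,a)$ and nonpositive from there on. Hence

$$
\langle\mu,w_{a,b}\rangle\le\rho(\mu,a)\ \text{ for all }b\in\mathbb R,
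\quad\text{with equality at }b=\beta(\mu,a). \tag{8}
$$

*Every IC scheme gives a feasible point of equal value.* Let $\tau=(a_s,\beta(\mu_s,a_s))\in T$, and let $q$ be the joint law of $\tau$ and the state, so that $q_t=\mathbb E[\mathbf 1_{\{\tau=t\}}\,\mu_s]$. Then (5) holds, and (4) is the value of the scheme. For all $(a,b),(a',b')\in T$, (8) and IC give

$$
\langle q_{a,b},\,w_{a,b}-w_{a',b'}\rangle
\ \ge\ \mathbb E\Bigl[\mathbf 1_{\{\tau=(a,b)\}}\bigl(\rho(\mu_s,a)-\rho(\mu_s,a')\bigr)\Bigr]\ \ge\ 0. \tag{9}
$$

*Every feasible point gives an IC scheme of equal value.* In state $\omega$, send the signal $(a,b)$ with probability $q_{a,b}(\omega)/\mu_0(\omega)$, and recommend $a$. By (5) this is a scheme, and its value is (4). If $(a,b)$ is sent with positive probability, its posterior $\mu$ is a positive multiple of $q_{a,b}$. For each $a'\ne a$, (8) and constraint (6) with $b'=\beta(\mu,a')$ give

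$$
\rho(\mu,a)\ \ge\ \langle\mu,w_{a,b}\rangle\ \ge\ \langle\mu,w_{a',b'}\rangle\ =\ \rho(\mu,a'). \tag{10}
$$

The feasible set is compact. It is nonempty because revealing nothing and recommending a best response is IC. So the LP has an optimal solution, and by the two constructions it gives an optimal IC scheme. This scheme breaks ties in the sender's favor, since otherwise changing one recommendation would give a better IC scheme. The counts are read off from (5) and (6). The coefficients (1) have polynomial bit length, so Khachiyan's theorem gives the running time. ∎

## Appendix B. Discretization Proof

**Proof of Theorem 2.** Let $\bar\beta(\mu,a)$ be the largest point of $G$ not exceeding $\beta(\mu,a)$. Since $\beta(\mu,a)\in[-M,M]$, this point exists and lies within $\epsilon/2$ of $\beta(\mu,a)$. The right derivative $1-F(b)/r$ is at most $1$, so

$$
\langle\mu,w_{a,\bar\beta(\mu,a)}\rangle\ \ge\ \rho(\mu,a)-\epsilon/2. \tag{11}
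$$

Take a scheme with margin $\gamma$ and value $V$. Let $q$ be the joint law of $\tau=(a_s,\bar\beta(\mu_s,a_s))$ and the state. On the event $\tau=(a,b)$, for $a'\ne a$ and $b'\in G$, (11) and (2) give, almost surely,

$$
\langle\mu_s,\,w_{a,b}-w_{a',b'}\rangle\ \ge\ \rho(\mu_s,a)-\epsilon/2-\rho(\mu_s,a')\ \ge\ \gamma-\epsilon/2 .
$$

Integrating over this event yields (7). Thus $q$ is feasible with objective $V$, and by compactness the grid LP has an optimal solution of value at least $V$.

Conversely, turn any feasible $q$ into a scheme of equal value as in Appendix A. Let $\mu$ be the posterior at a signal $(a,b)$ of positive probability. For $a'\ne a$, take $b'=\bar\beta(\mu,a')$. By (2), (7) and (11),

$$
\rho(\mu,a)\ \ge\ \langle\mu,w_{a,b}\rangle\ \ge\ \langle\mu,w_{a',b'}\rangle+\gamma-\epsilon/2\ \ge\ \rho(\mu,a')+\gamma-\epsilon .
$$

The scheme therefore has margin $\gamma-\epsilon$. Each of the $AK$ signals carries $m$ variables and $(A-1)K$ constraints of type (7), and (5) adds $m$ equations. ∎
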